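# Is ADZ smoothness really nonclassical?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Write $\mathscr F\{\phi\}(x)=\int\phi(u)e^{i\langle u\mid x\rangle}du$. The Barron space $\mathsf B^\alpha$ consists of the functions $f=\mathscr F\{\phi\}$ with $\phi,|\cdot|^\alpha\phi\in\ell_1(\mathbb R^n)$, and $\mathsf B=\mathsf B^0$ is the Wiener algebra.

To explain why shallow neural networks approximate these functions so well, Schavemaker [1] embedded them in his ADZ spaces $\mathsf L^\alpha$. One expands $f$ in spherical harmonics, applies a Mellin multiplier of order $\alpha+\frac{n-1}2$ to each piece, and measures the reassembled function in the mixed norm
$$\|h\|_{1,\infty}=\int_{\mathbb S^{n-1}}\|h(w,\cdot)\|_\infty\,dw .$$
Barron functions need not have that many derivatives, so this smoothness is regarded as nonclassical. But what does the norm measure? Is there a function whose ordinary derivatives it bounds?

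We show that there is: $f$ itself, evaluated at matrices that need not commute. For Hermitian $A_1,\dots,A_n$ of a common size, the Weyl calculus [2, 3] sets
$$f(A)=\int\phi(u)e^{iA(u)}du,\qquad A(u)=u_1A_1+\dots+u_nA_n. \tag{1}$$
The standard estimate valid for all $A$ is $\|f(A)\|\le\|\phi\|_1$. Theorem 5.1 gives the best possible one:
$$\sup_A\|f(A)\|=\|f\|_{\mathsf N}:=\inf\Big\{\|h\|_{1,\infty}: f=\int h(w,\langle w\mid\cdot\,\rangle)\,dw\Big\}.$$
The right side is the norm of the space $\mathsf N$ from [1]. Our main result, Theorem 6.1, does the same for derivatives. For real $f\in\mathsf B^\alpha$ and $1<p<\infty$,
$$\tfrac12\|f\mid\mathsf L^\alpha\|\le\sup_{A,V}\big\|\partial_t^\alpha f(A+tV)|_{t=0}\big\|_p\le c_{\alpha,p}\|f\mid\mathsf L^\alpha\|.$$
Here $\|\cdot\|_p$ is the Schatten norm, and $V$ is subject to $\|V(w)\|_{\alpha p}\le1$ for all unit vectors $w$. The constants do not depend on $n$, and $c_{1,2}=1$.

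The underlying characterization needs no Fourier hypothesis. A function of polynomial growth obeys such matrix bounds if and only if it is a superposition of ridge functions whose $\alpha$-th derivatives have integrable sup norms. The same method characterizes infinitely wide ReLU networks with nonnegative outer weights: they are the Lipschitz functions for which $\operatorname{tr}f(A)$ is convex in $A$ (Theorem 6.5).

The closest earlier work falls into three groups.

* The Weyl calculus of a ridge function is known to be the one-variable functional calculus [3]; in [4] this property is even the definition. Our upper bounds rest on it. Other upper bounds, for symmetrized polynomials, appear in [5]. Our contribution is the converse, of which we know no earlier version.
* The one-variable Schatten estimates are due to Potapov and Sukochev [6] and to Potapov, Skripka and Sukochev [7], and we use them. For noncommuting pairs and a different, ordered calculus, [8] gives a sufficient Besov condition for Lipschitz estimates. Our condition is necessary and sufficient, in any number of variables.
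* In [9], infinitely wide ReLU networks are described through the Radon transform of a fractional Laplacian of $f$. As in [1], the order of differentiation grows with $n$. In our descriptions it does not.

For the converse we must prescribe the spectral distribution of $A(w)$ separately for each direction $w$, although $A(w)$ is linear in $w$. We do so by combining a variant of Bessmertnyĭ's realization theorem (see [10]) with second-order perturbation theory, in the manner of the gadgets of [11].

Notation is fixed in § 2 and tools are collected in § 3. In § 4 we define the matrix seminorms and carry out the construction just described. Section 5 treats $\alpha=0$. Section 6 contains the main result, its consequences for neural networks, and a discussion. Two auxiliary lemmas are proved in the appendices.

## 2 Conventions

* Throughout, $n\ge2$, $\alpha\in\mathbb N_0$, and $w$ is a unit vector. Surface measure is $dw$.
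* As in [1], $\ell_p$ denotes a Lebesgue space and $\delta^{(-\alpha)}(t)=t_+^{\alpha-1}/(\alpha-1)!$ for $\alpha\ge1$.
* Functions that agree almost everywhere are identified. *Tempered* means measurable and bounded by a polynomial.
* $\mathsf P_k$ is the space of polynomials of degree at most $k$, with $\mathsf P_{-1}=\{0\}$. We write $\psi\perp\mathsf P_k$ if $\psi\in C_c^\infty(\mathbb R^n)$ and $\int\psi q=0$ for all $q\in\mathsf P_k$.
* $\mathsf H_k$ is the space of Hermitian $k\times k$ matrices. A *tuple* is an element of $\mathsf H_k^n$ for some $k$.
* For matrices, $\|\cdot\|$ is the operator norm and $[X]_k$ is the upper left $k\times k$ block. For tuples, $|V|_p=\max_w\|V(w)\|_p$.
* $\mathrm d^\alpha F(X)[Y]=\partial_t^\alpha F(X+tY)|_{t=0}$, and $\operatorname{cis}y=e^{iy}$.
* $\zeta$ is a fixed radial Schwartz probability density with $\vartheta=\mathscr F\{\zeta\}\in C_c^\infty$.
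* For a radial density $\eta$, we put $\eta_\varepsilon=\varepsilon^{-n}\eta(\cdot/\varepsilon)$ and write $\eta^1_\varepsilon$ for its one-dimensional marginal.

## 3 Preliminaries

### 3.1 Ridge superpositions

**Definition 3.1.** A *representation of order $\alpha$* of $f$ consists of a finite positive measure $\mu$ on $\mathbb S^{n-1}$ and a Borel function $h$ on $\mathbb S^{n-1}\times\mathbb R$, of finite *cost* $\int\|h(w,\cdot)\|_\infty\,\mu(dw)$, such that
$$f(x)=q(x)+\int g(w,\langle w\mid x\rangle)\,\mu(dw).$$
Here $q\in\mathsf P_{\alpha-1}$, and $g(w,\cdot)$ is the $\alpha$-fold integral of $h(w,\cdot)$ from $0$. The functions with a representation form the space $\mathsf M^\alpha$, and $\|f\mid\mathsf M^\alpha\|$ is the infimum of the costs. We put $\mathsf M=\mathsf M^0$.

The spaces $\mathsf N$ and $\mathsf N^\alpha$ of [1] use $\mu=dw$, and they embed contractively in $\mathsf M$ and $\mathsf M^\alpha$.

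*Remark.* The definition of $\mathsf N^\alpha$ in [1, Def. 6.2] has no polynomial term, and letting $r\to0$ there forces $f(0)=0$. The inclusion $\mathsf B^\alpha\subset\mathsf N^\alpha$ therefore needs a polynomial correction. We do not use that inclusion.

Call a representation *symmetric* if $\mu$ is even and $h(-w,-t)=(-1)^\alpha h(w,t)$. Averaging a representation with its reflection makes it symmetric without raising the cost.

**Lemma 3.2.** In a symmetric representation of a polynomial, $h(w,\cdot)$ is constant for $\mu$-almost every $w$.

*Proof.* See Appendix A. ∎

For $f=\mathscr F\{\phi\}\in\mathsf B^\alpha$, polar coordinates give the symmetric representation $(dw,h^\alpha)$ with
$$h^\alpha(w,t)=\frac12\int_{\mathbb R}(i\rho)^\alpha|\rho|^{n-1}\phi(\rho w)e^{i\rho t}d\rho .$$
The proofs of [1, Thms 5.3 and 6.3] show that $\|f\mid\mathsf L^\alpha\|=\|h^\alpha\|_{1,\infty}$. This is all we need about the ADZ norm.

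**Corollary 3.3.** If $f\in\mathsf B^\alpha$ and $q\in\mathsf P_\alpha$, then $\|f\mid\mathsf M^\alpha\|\le\|f\mid\mathsf L^\alpha\|\le2\|f-q\mid\mathsf M^\alpha\|$.

*Proof.* The first inequality is clear. Take a symmetric representation of $f-q$ and subtract $(dw,h^\alpha)$. By Lemma 3.2, the absolutely continuous part of the former has density $h^\alpha(w,\cdot)+c(w)$. Since $h^\alpha(w,\cdot)$ vanishes at infinity, $|c(w)|\le\|h^\alpha(w,\cdot)+c(w)\|_\infty$. Hence $\|h^\alpha(w,\cdot)\|_\infty\le2\|h^\alpha(w,\cdot)+c(w)\|_\infty$, and we integrate. ∎

### 3.2 Duality

Let $\psi\perp\mathsf P_{\alpha-1}$. If $\alpha=0$, let $\kappa_\psi$ be the Radon transform of $\psi$. Otherwise let
$$\kappa_\psi(w,t)=\int\psi(x)\,\delta^{(-\alpha)}(\langle w\mid x\rangle-t)\,dx.$$
Then $\kappa_\psi$ is smooth and compactly supported, and $(-\partial_t)^\alpha\kappa_\psi$ is the Radon transform of $\psi$. Integrating by parts,
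$$\int g(\langle w\mid x\rangle)\psi(x)\,dx=\int g^{(\alpha)}(t)\kappa_\psi(w,t)\,dt. \tag{2}$$
Apply this to an exponential, once with $w$ and once with $-w$, and average:
$$\mathscr F\{\psi\}(\rho w)=\frac12\int\Big((i\rho)^\alpha e^{i\rho t}\kappa_\psi(w,t)+(-i\rho)^\alpha e^{-i\rho t}\kappa_\psi(-w,t)\Big)dt. \tag{3}$$

The next lemma is a standard duality argument.

**Lemma 3.4.** Let $f$ be tempered and $k\in\{\alpha-1,\alpha\}$. Suppose that
$$\Big|\int f\psi\Big|\le\Lambda\max_w\|\kappa_\psi(w,\cdot)\|_1\qquad\text{for all }\psi\perp\mathsf P_k .$$
Then for some $q\in\mathsf P_k$, the function $f-q$ has a representation of order $\alpha$ in which $\mu$ is a probability measure and $|h|\le\Lambda$. For real $f$ it suffices to test real $\psi$.

*Proof.* Let $\Omega$ be the product of $\mathbb S^{n-1}$ and the weak\* compact unit ball of $\ell_\infty(\mathbb R)$. The maximum above is the norm of $(w,v)\mapsto\int\kappa_\psi(w,t)v(t)\,dt$ in $C(\Omega)$. By the Hahn–Banach and Riesz theorems, $\int f\psi$ is the integral of this function against a fixed measure of total variation at most $\Lambda$.

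Projecting its variation to the sphere gives a probability measure $\mu$ with $|\int f\psi|\le\Lambda\iint|\kappa_\psi|\,dt\,d\mu$. Hahn–Banach in $\ell_1(\mu\otimes dt)$ now gives $h$ with $|h|\le\Lambda$ and $\int f\psi=\iint h\kappa_\psi\,dt\,d\mu$. By (2), the function $f-\int g(w,\langle w\mid\cdot\,\rangle)\,d\mu$ annihilates every $\psi\perp\mathsf P_k$, so it lies in $\mathsf P_k$. The argument works equally over the reals. ∎

### 3.3 Symbols

A family of smooth, possibly matrix-valued functions $\sigma$ on $\mathbb R^n\setminus\{0\}$ has *order $s$* if, for all $j$ and $r$,
$$\|\nabla^j\sigma(u)\|\le C_{j,r}|u|^{s-j}\qquad(0<|u|\le r),$$
with constants uniform over the family. Orders add under multiplication.

Let $\mathsf S^\alpha$ consist of the functions $q+\sigma'$, where $q$ is a homogeneous polynomial of degree $\alpha$ and $\sigma'$ has order $\alpha+1$. We say that $q_l+\sigma_l'\to q+\sigma'$ in $\mathsf S^\alpha$ if both parts converge pointwise and the family $\{\sigma'_l\}$ has order $\alpha+1$. For $\varepsilon>0$, put
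$$\langle f\mid\sigma\rangle_\varepsilon=\int f\cdot\mathscr F^{-1}\{\vartheta(\varepsilon\,\cdot)\sigma\}.$$
This makes sense for all tempered $f$ when $\sigma$ is smooth on all of $\mathbb R^n$. In particular, for $\psi\in C_c^\infty$,
$$\langle f\mid\mathscr F\{\psi\}\rangle_\varepsilon=\int f\cdot(\psi*\zeta_\varepsilon)\to\int f\psi\qquad(\varepsilon\to0). \tag{4}$$

**Lemma 3.5.**

(a) If $|f(x)|\lesssim1+|x|^\alpha$, then $\langle f\mid\cdot\,\rangle_\varepsilon$ is well defined and sequentially continuous on $\mathsf S^\alpha$.

(b) Let $\sigma(\rho w)=\rho^\alpha a(\rho,w)$, where $a$ is smooth on $[0,\infty)\times\mathbb S^{n-1}$ and $a(0,\cdot)$ is the restriction of a homogeneous polynomial of degree $\alpha$. Then $\sigma\in\mathsf S^\alpha$. If such functions $a$ converge locally uniformly with all derivatives, the corresponding $\sigma$ converge in $\mathsf S^\alpha$.

*Proof.* (a) The polynomial part contributes a Schwartz kernel from a finite-dimensional space. Cut $\vartheta(\varepsilon\,\cdot)\sigma'$ smoothly into pieces supported where $|u|\approx2^{-j}$, $j\ge j_0$. Integration by parts bounds the inverse Fourier transform of the $j$-th piece by a constant times
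$$2^{-j(n+\alpha+1)}(1+2^{-j}|x|)^{-n-\alpha-2}.$$
The sum over $j$ is $O((1+|x|)^{-n-\alpha-1})$, uniformly over a family of order $\alpha+1$. Now apply dominated convergence, first in $u$ and then in $x$.

(b) Write $a(\rho,w)=a(0,w)+\rho\int_0^1(\partial_\rho a)(s\rho,w)\,ds$ and use the chain rule. ∎

### 3.4 Clifford matrices and Schur complements

On the exterior algebra of $\mathbb C^n$, let $\gamma(u)$ be exterior multiplication by $u$ plus its adjoint. This defines a tuple $\gamma$ of size $2^n$ with $\gamma(u)^2=|u|^2$ and $\operatorname{tr}\gamma(u)=0$. Put
$$\Pi(w)=\tfrac12(1+\gamma(w)).$$
Then $\Pi(w)$ and $\Pi(-w)$ are complementary orthogonal projections of equal rank, and $\gamma(w)=\Pi(w)-\Pi(-w)$.

A map $b:\mathbb S^{n-1}\to\mathsf H_k$ will always be extended by $b(\rho w)=\rho\,b(w)$ for $\rho>0$.

**Lemma 3.6.** Let $b:\mathbb S^{n-1}\to\mathsf H_k$ be an odd polynomial. There are matrices $C(u)$ and $D(u)=D(u)^*$, linear in $u$, such that for every $u\ne0$ the matrix $D(u)$ is invertible and
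$$b(u)=-C(u)^*D(u)^{-1}C(u).$$

This is a realization of Bessmertnyĭ's type [10, Thm 2]. We need invertibility at *every* $u\neq0$, so we give a proof in Appendix B.

## 4 Weyl spaces

### 4.1 The definition

For tempered $f$ and a tuple $A$, put
$$f_\varepsilon(A)=\langle f\mid e^{iA(\cdot)}\rangle_\varepsilon .$$
This is the Weyl calculus of $f*\zeta_\varepsilon$. It is smooth in $A$, and on tuples of size one it equals $f*\zeta_\varepsilon$.

**Definition 4.1.** For $\alpha\ge1$ and $1<p<\infty$, the spaces $\mathsf W$ and $\mathsf W_p^\alpha$ consist of the tempered $f$ for which, respectively,
$$\|f\|_{\mathsf W}=\sup\|f_\varepsilon(A)\|,\qquad\|f\mid\mathsf W^\alpha_p\|=\sup\|\mathrm d^\alpha f_\varepsilon(A)[V]\|_p$$
is finite. The suprema run over all $\varepsilon>0$ and all tuples $A,V$ of any common size with $|V|_{\alpha p}\le1$.

The mollifier only serves to admit rough functions. If $f\in\mathsf B^\alpha$, then $f_\varepsilon(A)=\int\zeta_\varepsilon(y)f(A-y)\,dy$, and this tends to $f(A)$ together with $\alpha$ derivatives. So for such $f$ one may use (1) in place of $f_\varepsilon$.

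**Lemma 4.2.** If $f=g(\langle w\mid\cdot\,\rangle)$ is tempered, then $f_\varepsilon(A)=(g*\zeta^1_\varepsilon)(A(w))$.

*Proof.* Let $A(w)=\sum_j\lambda_jE_j$ be the spectral decomposition. Push the kernel $\mathscr F^{-1}\{\vartheta(\varepsilon\,\cdot)e^{iA(\cdot)}\}$ forward by $\langle w\mid\cdot\,\rangle$. The result has Fourier transform $\vartheta(\varepsilon\rho w)e^{i\rho A(w)}$, so its density is $\sum_j\zeta^1_\varepsilon(t-\lambda_j)E_j$. ∎

### 4.2 From linear to odd

The next proposition is the key step. It says that bounds valid for all linear maps $w\mapsto A(w)$ persist for all smooth odd maps.

**Proposition 4.3.** Let $|f(x)|\lesssim1+|x|^\alpha$, $\varepsilon>0$ and $V\in\mathsf H_k^n$. Let $\mathcal K$ be the closed convex hull of the blocks
$$\big[\mathrm d^\alpha f_\varepsilon(A)[V\oplus0]\big]_k,$$
where $A$ runs over all tuples of size at least $k$. Then for every smooth odd $b:\mathbb S^{n-1}\to\mathsf H_k$,
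$$\big\langle f\mid\mathrm d^\alpha\operatorname{cis}(b)[V]\big\rangle_\varepsilon\in\mathcal K .$$
The same holds for vector-valued $f$, each block being replaced by the list of blocks of the components.

*Proof.* The spherical harmonic expansion of $b$ converges with all derivatives, and its partial sums are odd Hermitian polynomials. By Lemma 3.5 we may therefore assume that $b$ is an odd polynomial. With $C,D$ from Lemma 3.6, define tuples
$$A_\lambda(u)=\begin{pmatrix}0&\sqrt\lambda\,C(u)^*\\ \sqrt\lambda\,C(u)&\lambda D(u)\end{pmatrix}\qquad(\lambda>0).$$

$\boxed{\text{Resolvents}}$

For nonreal $z$, the Schur complement formula gives
$$\big[(z-A_\lambda-t(V\oplus0))^{-1}\big]_k=(z-\Sigma-tV)^{-1},\qquad\Sigma=C^*(z/\lambda-D)^{-1}C .$$
The $\alpha$-th derivative at $t=0$ is $\alpha!\,R(VR)^\alpha$, where $R=(z-\Sigma)^{-1}$. As $\lambda\to\infty$, we have $\Sigma(u)\to b(u)$ for every $u\ne0$.

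We need bounds that are uniform in $\lambda$. Being a block of a resolvent, $R$ satisfies $\|R\|\le|\operatorname{Im}z|^{-1}$. Every eigenvalue $y$ of $D(u)$ is real and has $|y|\ge c|u|$. Its distance to the line $\mathbb Rz$ is $|y||\operatorname{Im}z|/|z|$, so
$$\|(z/\lambda-D(u))^{-1}\|\le\frac{|z|}{c\,|u|\,|\operatorname{Im}z|}.$$
Repeated use of $\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}$ now shows, in turn, that

* $(z/\lambda-D)^{-1}$ has order $-1$;
* $\Sigma$ has order $1$;
* $R$ has order $0$, and $R-z^{-1}=z^{-1}\Sigma R$ has order $1$;
* $R(VR)^\alpha-z^{-\alpha-1}V^\alpha$ has order $\alpha+1$.

The constants do not depend on $\lambda$. For bounded $z$, each is at most a constant times a power of $|\operatorname{Im}z|^{-1}$.

Let $\omega\in C_c^\infty(\mathbb R)$. The Helffer–Sjöstrand formula [12, Thm 8.1] provides $\varrho\in C_c^\infty(\mathbb C)$, vanishing to infinite order on $\mathbb R$, such that $\omega(X)=\int_{\mathbb C}\varrho(z)(z-X)^{-1}d^2z$ for all Hermitian $X$. Integrating the above against $\varrho$, we obtain
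$$\big[\mathrm d^\alpha\omega(A_\lambda)[V\oplus0]\big]_k\to\mathrm d^\alpha\omega(b)[V]\quad\text{in }\mathsf S^\alpha\text{ as }\lambda\to\infty. \tag{5}$$

$\boxed{\text{Averaging over dilations}}$

The function $\operatorname{cis}$ is not compactly supported, but suitable averages of its dilates are. For $\tau>0$, let $\chi_\tau(s)=c_\tau s^\alpha\zeta^1_\tau(s-1)$, with $c_\tau$ chosen so that $s^\alpha\chi_\tau(s)$ is a probability density. Then $\omega_\tau=\mathscr F\{\chi_\tau\}$ lies in $C_c^\infty(\mathbb R)$, and
$$\mathrm d^\alpha\omega_\tau(X)[Y]=\int s^\alpha\chi_\tau(s)\,\mathrm d^\alpha\operatorname{cis}(sX)[Y]\,ds. \tag{6}$$
Pairing the left side of (5) with $f$, for $\omega=\omega_\tau$, therefore gives
$$\int s^\alpha\chi_\tau(s)\big[\mathrm d^\alpha f_\varepsilon(sA_\lambda)[V\oplus0]\big]_k\,ds\in\mathcal K .$$
Fubini's theorem applies because the Schwartz seminorms of the kernels grow polynomially in $s$. By (5) and Lemma 3.5(a), it follows that $\langle f\mid\mathrm d^\alpha\omega_\tau(b)[V]\rangle_\varepsilon\in\mathcal K$.

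Finally let $\tau\to0$. The densities in (6) concentrate at $s=1$ and have bounded moments of every order. By Lemma 3.5(b), $\mathrm d^\alpha\omega_\tau(b)[V]\to\mathrm d^\alpha\operatorname{cis}(b)[V]$ in $\mathsf S^\alpha$. Since $\mathcal K$ is closed, the claim follows. ∎

## 5 Bounded calculus & dual Radon transform

**Theorem 5.1.** $\mathsf W=\mathsf M$ with equal norms. If $f\in\mathsf N$, then $\|f\|_{\mathsf W}=\|f\|_{\mathsf N}$.

### 5.1 Proof of Theorem 5.1

Lemma 4.2, Fubini's theorem and the spectral theorem give $\|f\|_{\mathsf W}\le\|f\|_{\mathsf M}$. Also $\|f\|_{\mathsf M}\le\|f\|_{\mathsf N}$ by definition. Two inequalities remain.

$\boxed{\text{Proof that }\|f\|_{\mathsf M}\le\|f\|_{\mathsf W}}$

Let $\Lambda=\|f\|_{\mathsf W}<\infty$. Tuples of size one show that $|f|\le\Lambda$. Take $\psi\in C_c^\infty$ with $\max_w\|\kappa_\psi(w,\cdot)\|_1<1$. By Lemma 3.4, it suffices to show that $|\int f\psi|\le\Lambda$.

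Let $\kappa_\psi$ be supported in $|t|\le r$. Partition $[-r,r]$ into intervals $I_1,\dots,I_K$, pick $t_j\in I_j$, and put
$$a_j(w)=\int_{I_j}\kappa_\psi(w,t)\,dt .$$
These functions are smooth and $\sum_j|a_j|<1$. Their sum is $z=\int\psi$, which does not depend on $w$.

Let $s_j=(|a_j|^2+\tau^2)^{1/4}$, with $\tau>0$ so small that $\sum_js_j^2<1$ everywhere. Define smooth unit vectors in $\mathbb C^{K+2}$ by
$$\xi(w)=(a_1/s_1,\dots,a_K/s_K,\ast,0),\qquad\eta(w)=(s_1,\dots,s_K,0,\ast),$$
where the starred entries are positive. With $T=\operatorname{diag}(t_1,\dots,t_K,0,0)$ we have
$$\eta(w)^*e^{i\rho T}\xi(w)=\sum_ja_j(w)e^{i\rho t_j},\qquad\eta(w)^*\xi(w)=z .$$

Fix unit vectors $\xi_0,\eta_0\in\mathbb C^2$ with $\eta_0^*\xi_0=z$. They form a basis because $|z|<1$. So $\xi_0\mapsto\xi(w)$, $\eta_0\mapsto\eta(w)$ defines a smooth family of isometries $J(w):\mathbb C^2\to\mathbb C^{K+2}$. Put
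$$U=\begin{pmatrix}0&J^*\\ J&1-JJ^*\end{pmatrix},\qquad\beta=U(0\oplus T)U .$$
The matrix $U$ is Hermitian and unitary, so $[e^{i\rho\beta}]_2=J^*e^{i\rho T}J$. The map $\beta$ need not be odd, but
$$b(w)=\beta(w)\otimes\Pi(w)-\beta(-w)\otimes\Pi(-w) \tag{7}$$
is odd, smooth and Hermitian.

Consider the linear functional given by $\Phi(X\otimes Y)=\eta_0^*[X]_2\,\xi_0\cdot2^{-n}\operatorname{tr}Y$. It is an average of matrix coefficients between unit vectors, so its norm is at most $1$. By Proposition 4.3, the symbol
$$\sigma(\rho w)=\Phi(e^{i\rho b(w)})=\frac12\sum_j\big(a_j(w)e^{i\rho t_j}+a_j(-w)e^{-i\rho t_j}\big)$$
satisfies $|\langle f\mid\sigma\rangle_\varepsilon|\le\Lambda$.

This symbol equals $z$ at $\rho=0$. As the mesh of the partition tends to zero, it converges to the right side of (3), locally uniformly with all derivatives in $(\rho,w)$. Lemma 3.5 gives $|\langle f\mid\mathscr F\{\psi\}\rangle_\varepsilon|\le\Lambda$, and (4) gives $|\int f\psi|\le\Lambda$.

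$\boxed{\text{Proof that }\|f\|_{\mathsf N}\le\|f\|_{\mathsf M}\text{ if }f\in\mathsf N}$

Let $(\mu,h)$ be any symmetric representation of $f$. There is also a symmetric representation with respect to $dw$. Lemma 3.2, applied to their difference, shows that $h(w,\cdot)$ is constant for almost every $w$ with respect to the singular part of $\mu$. That part therefore contributes a constant function, whose modulus is at most its cost. Spreading this constant uniformly over the sphere gives a representation with respect to $dw$ of no greater cost. ∎

### 5.2 The Wiener algebra

The Fourier bound $\|f(A)\|\le\|\phi\|_1$ also holds when a constant Hermitian matrix $X$ is added to $A(u)$ in (1). This amounts to evaluating $f(x)e^{is}$ at the tuple $(A,X)$. For that problem the Fourier bound is exact.

**Corollary 5.2.** Let $f$ be bounded and let $F(x,s)=f(x)e^{is}$. Then $F\in\mathsf W(\mathbb R^{n+1})$ if and only if $f$ is the Fourier transform of a finite measure $\phi$. In that case $\|F\|_{\mathsf W}$ is the total variation of $\phi$.

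*Proof.* If $f=\mathscr F\{\phi\}$, then $F_\varepsilon(A,X)=\int\vartheta(\varepsilon u,\varepsilon)e^{i(A(u)+X)}\phi(du)$. Its norm is at most the total variation of $\phi$.

Conversely, let $\Lambda=\|F\|_{\mathsf W}<\infty$. The proof above represents $F$ with a probability measure $\mu$ and $|h|\le\Lambda$. Write $w=(w',w_0)$. For every $T>0$ we then have $f=\int H_{w,T}\,\mu(dw)$, where
$$H_{w,T}(x)=\frac1T\int_0^Te^{-is}h(w,\langle w'\mid x\rangle+w_0s)\,ds .$$
If $w_0=0$, then $H_{w,T}=O(1/T)$. Otherwise a shift in $s$ gives
$$H_{w,T}(x)=e^{i\langle w'\mid x\rangle/w_0}H_{w,T}(0)+O_w(|x|/T).$$
Also $|H_{w,T}|\le\Lambda$. Letting $T\to\infty$, dominated convergence gives $|\int f\psi|\le\Lambda\|\mathscr F\{\psi\}\|_\infty$ for all $\psi\in C_c^\infty$. The Hahn–Banach and Riesz theorems supply $\phi$, of total variation at most $\Lambda$. ∎

## 6 Smooth calculus & neural networks

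In this section $\alpha\ge1$ and $1<p<\infty$.

### 6.1 Main result

**Theorem 6.1.** $\mathsf W_p^\alpha=\mathsf M^\alpha$. For real $f$ in this space,
$$\min_{q\in\mathsf P_\alpha}\|f-q\mid\mathsf M^\alpha\|\le\|f\mid\mathsf W^\alpha_p\|\le c_{\alpha,p}\|f\mid\mathsf M^\alpha\|, \tag{8}$$
where $c_{\alpha,p}$ is independent of $n$ and $c_{1,2}=1$. For real $f\in\mathsf B^\alpha$,
$$\tfrac12\|f\mid\mathsf L^\alpha\|\le\|f\mid\mathsf W^\alpha_p\|\le c_{\alpha,p}\|f\mid\mathsf L^\alpha\|. \tag{9}$$

In particular, the real spaces $\mathsf W^1_2$ and $\mathsf M^1$ are isometric modulo affine functions.

### 6.2 Proof of Theorem 6.1

It suffices to prove the upper bound in (8) for $f\in\mathsf M^\alpha$ and the lower bound for real $f\in\mathsf W_p^\alpha$. Indeed, (9) then follows from Corollary 3.3. The equality of the spaces follows from two observations. First, $\mathsf P_\alpha\subset\mathsf M^\alpha$, since polynomials are linear combinations of powers of linear forms. Second, $(\bar f)_\varepsilon(A)=f_\varepsilon(A)^*$, so real and imaginary parts may be treated separately.

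$\boxed{\text{Proof of the upper bound}}$

We quote the following from [7, Thm 5.3 and Rem. 5.4]. For the value of $c_{1,2}$, see [7, Thm 4.1].

**Proposition 6.2.** There are constants $c_{\alpha,p}$, with $c_{1,2}=1$, such that
$$\|\mathrm d^\alpha g(X)[Y]\|_p\le c_{\alpha,p}\|g^{(\alpha)}\|_\infty\|Y\|_{\alpha p}^\alpha$$
for all smooth $g$ with bounded $g^{(\alpha)}$ and all Hermitian $X,Y$ of any common size.

Given a representation of $f$, Lemma 4.2 and Fubini's theorem yield
$$\mathrm d^\alpha f_\varepsilon(A)[V]=\int\mathrm d^\alpha\big(g(w,\cdot)*\zeta^1_\varepsilon\big)(A(w))[V(w)]\,\mu(dw).$$
The polynomial term drops out, being a sum of ridge polynomials of degree less than $\alpha$. Proposition 6.2 now gives the upper bound.

$\boxed{\text{Proof of the lower bound}}$

For smooth $\beta:\mathbb S^{n-1}\to\mathbb R$, define $b$ by (7). It commutes with $\gamma$ pointwise, so $\mathrm d^\alpha\operatorname{cis}(b)[\gamma]=(i\gamma)^\alpha e^{ib}$. The normalized trace of this symbol is
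$$\sigma_\beta(\rho w)=\frac12\Big((i\rho)^\alpha e^{i\rho\beta(w)}+(-i\rho)^\alpha e^{-i\rho\beta(-w)}\Big). \tag{10}$$
For a smooth function $\nu$ on $\mathbb S^{n-1}\times[-r,r]$, let $\sigma[\nu]$ denote the right side of (3) with $\nu$ in place of $\kappa_\psi$.

**Lemma 6.3.** Let $|f(x)|\lesssim1+|x|^\alpha$, and suppose every $\nu(w,\cdot)$ is a probability density on $[-r,r]$. Then $\langle f\mid\sigma[\nu]\rangle_\varepsilon$ lies in the closed convex hull of the numbers $\langle f\mid\sigma_\beta\rangle_\varepsilon$.

*Proof.* All these symbols have the form in Lemma 3.5(b), with $a(0,\cdot)=\frac12(i^\alpha+(-i)^\alpha)$. This is the restriction of $\pm|u|^\alpha$ for even $\alpha$, and it vanishes for odd $\alpha$.

By mixing $\nu$ with a small multiple of the uniform density and passing to the limit, we may assume $\nu>0$. Define quantiles by
$$\int_{-r}^{\beta_s(w)}\nu(w,t)\,dt=s.$$
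They are smooth in $(s,w)\in[0,1]\times\mathbb S^{n-1}$ by the implicit function theorem, and $\sigma[\nu]=\int_0^1\sigma_{\beta_s}\,ds$. The Riemann sums of this integral converge in $\mathsf S^\alpha$ by Lemma 3.5(b), so Lemma 3.5(a) applies. ∎

Now let $f$ be real with $\Lambda=\|f\mid\mathsf W^\alpha_p\|<\infty$. Tuples of size one show that the derivatives of $f$ of order $\alpha$ are bounded. Hence $|f(x)|\lesssim1+|x|^\alpha$.

We have $|\gamma\oplus0|_{\alpha p}^\alpha=2^{n/p}$. Proposition 4.3 with $V=\gamma$ therefore gives $\|\langle f\mid(i\gamma)^\alpha e^{ib}\rangle_\varepsilon\|_p\le2^{n/p}\Lambda$. Since $|2^{-n}\operatorname{tr}X|\le2^{-n/p}\|X\|_p$ for matrices of size $2^n$, we get
$$|\langle f\mid\sigma_\beta\rangle_\varepsilon|\le\Lambda\qquad\text{for all smooth }\beta. \tag{11}$$

Take a real $\psi\perp\mathsf P_\alpha$ with $\max_w\|\kappa_\psi(w,\cdot)\|_1<2$, and let $\kappa_\psi$ be supported in $|t|\le r$. By (2) with $g(t)=t^\alpha$, every $\kappa_\psi(w,\cdot)$ has integral zero. So for small $\tau>0$ there is a smooth $c(w)>0$ for which both
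$$\nu_\pm=\tfrac12\Big(\sqrt{\kappa_\psi^2+\tau^2}\pm\kappa_\psi\Big)+c(w)$$
are probability densities on $[-r,r]$.

By (3), $\mathscr F\{\psi\}=\sigma[\nu_+]-\sigma[\nu_-]$. Lemma 6.3, (11) and (4) give $|\int f\psi|\le2\Lambda$. By homogeneity, this is the hypothesis of Lemma 3.4 with $k=\alpha$, and the lower bound follows. ∎

### 6.3 Neural networks

By the usual Monte Carlo argument [13], smoothness on matrices implies approximability by random shallow networks on $\mathbb R^n$.

**Corollary 6.4.** Let $f$ be real with $\Lambda=\|f\mid\mathsf W_p^\alpha\|<\infty$, and let $r>0$. There are $q\in\mathsf P_\alpha$ and a probability measure $\mu$ with the following property. If $w_j\sim\mu$ and $t_j\sim\operatorname{Unif}[-r,r]$ are independent, then for suitable outer weights $a_j$ and all $|x|\le r$,
$$\mathbb E\Big|f(x)-q(x)-\sum_{j=1}^ma_j\delta^{(-\alpha)}(\langle w_j\mid x\rangle-t_j)\Big|^2\le\frac{\big(2r\Lambda\,\delta^{(-\alpha)}(2r)\big)^2}{m}.$$

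*Proof.* Take $(\mu,h)$ from the proof above, so that $|h|\le\Lambda$. On $[-r,r]$, the function $g(w,\cdot)$ differs from $\int_{-r}^rh(w,t)\delta^{(-\alpha)}(\cdot-t)\,dt$ by a polynomial of degree less than $\alpha$. With $a_j=2rh(w_j,t_j)/m$, the network is thus an unbiased estimator of $f-q$ for some $q\in\mathsf P_\alpha$. The right side bounds its variance. ∎

Proposition 4.3 also preserves one-sided inequalities. This gives an intrinsic description of those infinitely wide ReLU networks of [9] whose outer weights are nonnegative. Call $f$ *trace convex* if $A\mapsto\operatorname{tr}f_\varepsilon(A)$ is convex on $\mathsf H_k^n$ for all $k$ and $\varepsilon$.

**Theorem 6.5.** A Lipschitz function $f:\mathbb R^n\to\mathbb R$ is trace convex if and only if
$$f(x)=q(x)+\int\big((\langle w\mid x\rangle-t)_+-(-t)_+\big)\,\pi(dw,dt) \tag{12}$$
for an affine function $q$ and a finite positive measure $\pi$.

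*Proof.* If $g$ is convex, then so is $X\mapsto\operatorname{tr}g(X)$ [14, Thm 2.10]. With Lemma 4.2, this shows that (12) implies trace convexity.

For the converse, we use $\kappa_\psi$ and $\sigma_\beta$ with $\alpha=2$. Integration by parts gives $\langle\partial_jf\mid\sigma\rangle_\varepsilon=\langle f\mid iu_j\sigma\rangle_\varepsilon$ for smooth $\sigma$. By the kernel bound in the proof of Lemma 3.5, the same holds for $\sigma\in\mathsf S^1$. Since $\partial_t\operatorname{tr}e^{i(X+tY)}|_{t=0}=i\operatorname{tr}(Ye^{iX})$, we have
$$\operatorname{tr}\mathrm df_\varepsilon(A)[V]=\sum_j\operatorname{tr}\big(V_j(\partial_jf)_\varepsilon(A)\big).$$
Differentiate again, with $V=\gamma\oplus0$. Trace convexity gives
$$\sum_j\operatorname{tr}\Big(\gamma_j\big[\mathrm d(\partial_jf)_\varepsilon(A)[\gamma\oplus0]\big]_{2^n}\Big)\ge0\qquad\text{for all }A.$$
Apply Proposition 4.3, at order one, to the bounded function $\nabla f$, with $b$ as in (10). It yields
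$$0\le\sum_j\operatorname{tr}\big(\gamma_j\langle\partial_jf\mid i\gamma e^{ib}\rangle_\varepsilon\big)=2^n\langle f\mid\sigma_\beta\rangle_\varepsilon .$$
By Lemma 6.3, (3) and (4), it follows that $\int f\psi\ge0$ whenever $\psi\perp\mathsf P_1$ and every $\kappa_\psi(w,\cdot)$ is a probability density.

Next we drop the normalization. Let $\eta\in C_c^\infty$ be a radial probability density with $\eta(0)>0$. For a quadratic form $Q$,
$$\kappa_{Q(\nabla)\eta_T}(w,t)=Q(w)\eta^1_T(t),\qquad\int f\cdot Q(\nabla)\eta_T=O(1/T), \tag{13}$$
the latter because $f$ is Lipschitz. Suppose $\psi\perp\mathsf P_1$ is real and $\kappa_\psi\ge0$. After multiplying $\psi$ by a small positive constant, the form $Q(u)=|u|^2-\frac12\int\psi(x)\langle u\mid x\rangle^2dx$ is nonnegative. By (2) and (13), the previous paragraph applies to $\psi+Q(\nabla)\eta_T$. Letting $T\to\infty$ gives $\int f\psi\ge0$.

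Finally, let $\psi\perp\mathsf P_1$ be any real test function and let $s>\max\kappa_\psi$. For $\psi_T=sT\Delta\eta_T/\eta^1(0)$ and large $T$,
$$\kappa_{\psi_T}(w,t)=s\,\eta^1(t/T)/\eta^1(0)\ge\kappa_\psi(w,t).$$
Hence $\int f\psi\le\int f\psi_T\le cs$ by (13), with $c$ independent of $\psi$.

The functional $\kappa_\psi\mapsto\int f\psi$ is thus dominated by the sublinear functional $c\sup\kappa$ on real $C_0(\mathbb S^{n-1}\times\mathbb R)$. By the Hahn–Banach and Riesz theorems, it is integration against a finite positive measure $\pi$. The difference between $f$ and the integral in (12) then annihilates all $\psi\perp\mathsf P_1$, so it is affine. ∎

**Corollary 6.6.** A norm $f$ on $\mathbb R^n$ is trace convex if and only if $f=\int|\langle w\mid\cdot\,\rangle|\,\mu(dw)$ for a finite positive measure $\mu$, that is, if and only if its dual ball is a zonoid.

*Proof.* Such norms have the form (12). Conversely, insert (12) into $f(x)=\big(f(Tx)+f(-Tx)\big)/(2T)$ and let $T\to\infty$. ∎

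### 6.4 Discussion

The proof of the lower bound in Theorem 6.1 differentiates only in the direction $\gamma\oplus0$. Moreover, $|V|_{2\alpha}^2\le\sum_j\|V_j\|_2^2$. So $f\in\mathsf M^\alpha$ exactly when the maps $f_\varepsilon:\mathsf H_k^n\to\mathsf H_k$, viewed as maps between Euclidean spaces, have $\alpha$-th derivatives bounded uniformly in $k$ and $\varepsilon$. In this sense ADZ smoothness is classical smoothness of order $\alpha$. The further $\frac{n-1}2$ units found in [1] account for the passage from numbers to matrices.

These units have a familiar source. The function $U(t,x)=f(x+tA)$ solves the symmetric hyperbolic system
$$\partial_tU=\sum_jA_j\partial_jU,\qquad U(0,x)=f(x)\cdot1 .$$
By Brenner's theorem [15], such a system is well posed in $\ell_\infty$ only if the $A_j$ commute. Theorem 5.1 identifies the scalar profiles that nevertheless stay uniformly bounded under all such systems. Corollary 5.2 shows that allowing a term $iXU$ shrinks this class to the Fourier transforms of finite measures.

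For the Clifford tuple, $2^{-n}\operatorname{tr}f(t\gamma)=\int\phi(u)\cos(t|u|)\,du$. Up to the factor $|\mathbb S^{n-1}|$, this is the radial ADZ derivative $G_0$ of [1]. It is also the value at the origin of the wave with initial position $f$ and initial velocity zero. Thus $\frac{n-1}2$ is the loss of derivatives when a spherical wave focuses.

Our results have two limitations. The endpoints $p=1,\infty$ are excluded, and for $\alpha=1$ they must be, because Proposition 6.2 fails there [7, Rem. 4.3]. The proof also gives no bound on the size of the matrices needed. It would be interesting to know how large they must be to detect half of the ADZ norm of a function with prescribed bandwidth and decay.

## A Proof of Lemma 3.2

Let $a\in C^\infty(\mathbb S^{n-1})$, and let $v$ be a function on $\mathbb R$ with $\mathscr F\{v\}\in C_c^\infty(\mathbb R\setminus\{0\})$. Put
$$\kappa(w,t)=a(w)v(t)+(-1)^\alpha a(-w)v(-t).$$
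The function $(i\rho)^\alpha\mathscr F\{\kappa(w,\cdot)\}(\rho)$ is invariant under $(\rho,w)\mapsto(-\rho,-w)$ and vanishes near $\rho=0$. It therefore equals $\mathscr F\{\psi\}(\rho w)$ for a Schwartz function $\psi$ orthogonal to all polynomials. The Radon transform of $\psi$ is $(-\partial_t)^\alpha\kappa$, so (2) holds for $\psi$ and $\kappa$.

Test the represented polynomial against $\psi$ and use the symmetry of $(\mu,h)$:
$$0=\iint h\kappa\,dt\,d\mu=2\int a(w)\int h(w,t)v(t)\,dt\,\mu(dw).$$
As $a$ is arbitrary, $\int h(w,t)v(t)\,dt=0$ for $\mu$-almost every $w$. Countably many such $v$ are dense in the subspace of $\ell_1(\mathbb R)$ of functions with integral zero. Hence $h(w,\cdot)$ is constant for $\mu$-almost every $w$. ∎

## B Proof of Lemma 3.6

Call a matrix function *realizable* if it equals $FE^{-1}G$, where $E,F,G$ are linear in $u$ and $E(u)$ is invertible for all $u\ne0$. Direct sums show that sums of realizable functions are realizable. Tensor products show that a realizable scalar function times a constant matrix is realizable.

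The extension of $b$ is a sum of constant matrices times functions
$$u_{j_0}u_{j_1}\cdots u_{j_{2l}}/|u|^{2l}.$$
We realize these by induction on $l$.

Let $e$ be the unit element of the exterior algebra. The vectors $e_j=\gamma_je$ are orthonormal, and $\gamma(u)^{-1}=\gamma(u)/|u|^2$. Hence $e_j^*\gamma(u)^{-1}e=u_j/|u|^2$.

For $l=0$, we have $u_j=(u_je^*)\,\gamma(u)^{-1}\,(\gamma(u)e)$. For the induction step, if $FE^{-1}G$ is scalar, then
$$FE^{-1}G\cdot\frac{u_ju_{j'}}{|u|^2}=\begin{pmatrix}F&0\end{pmatrix}\begin{pmatrix}E&-Ge_j^*\\0&\gamma\end{pmatrix}^{-1}\begin{pmatrix}0\\u_{j'}e\end{pmatrix}.$$
The middle matrix is linear in $u$ and invertible for $u\ne0$.

Thus $b=FE^{-1}G$ is realizable. Put
$$D=\begin{pmatrix}0&E\\E^*&0\end{pmatrix},\qquad C=\begin{pmatrix}G\\-\frac12F^*\end{pmatrix}.$$
Then $D$ is Hermitian and invertible for $u\neq0$, and $-C^*D^{-1}C=\frac12(b+b^*)=b$. ∎
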